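# Compressive Demodulation by Ranked Cancellation: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi, Xie and Calderbank state that two matching pursuit detectors, one coherent and one noncoherent, recover $K$ random active users from $\mathcal O(K\log N_\tau)$ samples when the signatures have small worst-case and average coherence. We show that both theorems are false as stated: on an explicit family satisfying all of their hypotheses, both detectors fail with probability tending to one. The coherent theorem becomes true once the selection rule is changed so that users are cancelled in order of their known gains. For this detector we give a short proof of the full guarantee, with the original hypotheses and constants and a smaller probability of error. For the unchanged detectors we prove the original statements when $K\le 50\log N_\tau$ and $K\le 312\log N_\tau$ respectively, and more generally under a condition whose restriction on $K$ is sharp up to a constant factor.

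## I. Introduction

In random access, a few users out of a large population transmit at once with unknown delays, and Multi-User Detection (MUD) must identify them from the superposition. A coherent receiver knows the channel gains and also recovers the symbols. A noncoherent receiver reports only who is active. If the signatures have worst-case coherence $\mu$, elementary arguments accommodate about $1/\mu$ active users. The main theorems of Chi, Xie and Calderbank [1] assert that matching pursuit accommodates about $1/(\mu^2\log N_\tau)$ randomly chosen users, where $N_\tau$ counts the delayed signatures.

The difficulty lies in the order of cancellation. Interference from a random set of users largely averages out. The users left over by a greedy detector, however, are not a random set, and their interference can add constructively.

### A. Main Contributions

First, we prove the coherent guarantee of [1] for a detector whose order of cancellation is fixed by the gains (Theorem 1). Only $K$ residuals can then occur. One scalar tail bound controls all of them, and a single inequality gives both the active users and their symbols.

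Second, we show that a change of detector is unavoidable (Theorem 3). Theorems 1 and 3 of [1] fail for equal gains, arbitrary QPSK symbols and arbitrarily weak noise, so no proof of the literal statements exists.

Third, we prove a valid guarantee for the two original detectors (Theorem 4). We do not obtain a noncoherent replacement that reaches the claimed scaling for arbitrary power profiles.

### B. Relationship to Prior Work

The coherent argument in [1] imports the two-part Statistical Orthogonality Condition (StOC) of Bajwa, Calderbank and Jafarpour [2]. It then uses Šidák's lemma, a ranking lemma and a separate argument for the symbols. StOC holds with high probability for each *fixed* coefficient vector, but [1] applies it to residual vectors that depend on the random support. This is the step that fails. It also occurs in [3], whose Theorem 1 is contradicted by our example. We know of no other proof of these statements and of no earlier counterexample.

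Our proof uses none of these lemmas. Its tail bound is a bounded-differences estimate, as in [2], obtained by Maurey's exchange argument [4]. Removing the diagonal of the Gram matrix lets one estimate cover active and inactive columns together, a device also used for Bernoulli supports in [5]. Cancellation in order of power is classical [6], and Fletcher, Rangan and Goyal [7] use it for sparse detection with random signatures.

Schnass [8] identifies the $2^K$ possible intermediate supports as the obstacle to an average-case analysis of Orthogonal Matching Pursuit (OMP). She reduces their number by assuming that the coefficients decay, whereas we use the known gains. Negatively correlated columns and their normalized sum, which enter our counterexample, appear in [9] in a noise-driven failure of OMP on a fixed support. Theorem 4 adapts the worst-case arguments of [10]–[12].

### C. Organization of this paper and Notations

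Section II fixes the model. Section III states the detectors and the results. Section IV proves the guarantees, Section V constructs the counterexample, and Section VI concludes.

We write $X_S$ for the columns of $X$ indexed by $S$, $X^H$ for the conjugate transpose, $X^\dagger$ for the pseudo-inverse and $e_i$ for a standard basis vector. Logarithms are natural and $j=\sqrt{-1}$.

## II. System Model

There are $N$ users, each with a delay in $\{0,\dots,\tau\}$. Put $n=N_\tau=N(\tau+1)$ and assume $n\ge128$ throughout. The matrix $X\in\mathbb C^{M\times n}$ has one unit-norm column $x_i$ for each pair of a user and a delay. Its worst-case and average coherence are

$$\mu=\max_{i\ne l}|x_i^Hx_l|,\qquad \nu=\frac1{n-1}\max_i\Big|\sum_{l\ne i}x_i^Hx_l\Big|.$$

The receiver observes

$$y=XRb+w=\sum_{l=1}^K z_l\,x_{\pi_l}+w,\qquad w\sim\mathcal{CN}(0,\sigma^2I_M).$$

Here $R=\operatorname{diag}(r_i)$ contains the gains. The vector $b$ has a QPSK symbol $(\pm1\pm j)/\sqrt2$ on each active column $\pi_1,\dots,\pi_K$ and is zero elsewhere. The gains of inactive columns are arbitrary.

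As in [1, Section V-A], the values $z_l=r_{\pi_l}b_{\pi_l}$ are fixed, while their positions are random and independent of $w$. The active users are drawn uniformly without replacement and receive independent uniform delays. The analysis in [1] draws $K$ distinct columns uniformly. Theorem 1 covers that model too, by treating each column as its own user.

Label the values so that $a_k=|z_k|$ satisfies $a_1\ge\dots\ge a_K>0$, and put

$$d_k=K-k+1,\qquad \lambda=\sigma\sqrt{2\log n}.$$

## III. Coherent and Noncoherent Detection Algorithms

### A. Matching Pursuit and Ranked Cancellation

The two detectors of [1] start from the residual $v=y$ and take $K$ steps. Each step computes $f=X^Hv$ and selects a column $i$ maximizing $|f_i|$ among the users not yet selected.

**Algorithm 1 (coherent)** sets

$$\hat b_i=\tfrac1{\sqrt2}\big(\operatorname{sgn}\Re(r_i^*f_i)+j\operatorname{sgn}\Im(r_i^*f_i)\big) \tag{1}$$

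and continues with $v=y-XR\hat b$.

**Algorithm 2 (noncoherent)** continues with the projection of $y$ onto the orthogonal complement of the selected columns. Its output $\hat{\mathcal I}$ estimates the set $\mathcal I$ of active users.

Our detector differs from Algorithm 1 only in how columns are selected.

> **Algorithm 3 (coherent ranked cancellation).** Start with $\hat b=0$. Repeat at most $K$ times, stopping once $\hat b$ has $K$ nonzero entries:
>
> 1. Compute $f=X^H(y-XR\hat b)$.
> 2. Among the columns with $|f_i|>|r_i|/2$, select all those for which $|r_i|$ is largest.
> 3. Set $\hat b_i$ by (1) for each selected column.

### B. Performance Guarantees

In [1], the *coherence property* means $\mu\le0.1/\sqrt{2\log n}$ and $\nu\le\mu/\sqrt M$. The *strong coherence property* replaces the first bound by $\mu\le1/(240\log n)$.

Let $\mathsf{LAR}_k=Ka_k^2/\|z\|_2^2$ and $\mathsf{SNR}=\|z\|_2^2/(M\sigma^2)$. Both theorems of [1] assume, for a specified constant $c$, that

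$$K\le\frac1{c^2\mu^2\log n},\qquad \mathsf{LAR}_k>\frac{8}{(1-c\mu\sqrt{d_k\log n})^2}\cdot\frac{K\log n}{M\,\mathsf{SNR}}\quad(1\le k\le K).$$

Substituting the definitions and taking square roots shows that these two conditions together are equivalent to

$$a_k\big(1-c\mu\sqrt{d_k\log n}\big)>2\lambda\qquad(1\le k\le K). \tag{2}$$

The two theorems therefore read as follows.

**Claim A** ([1, Theorem 1]). If $X$ has the coherence property, $K\le M/(2\log n)$, and (2) holds with $c=20\sqrt2$, then Algorithm 1 has $\Pr\{\hat b\ne b\}\le(4+\pi^{-1})/n$.

**Claim B** ([1, Theorem 3]). If $X$ has the coherence property, $K\le n/(c_4^2\|X\|_2^2\log n)$ with $c_4=104\sqrt2$, and (2) holds with $c=50\sqrt2$, then Algorithm 2 has $\Pr\{\hat{\mathcal I}\ne\mathcal I\}\le(6+K\pi^{-1})/n$.

Our main result restores the coherent guarantee.

**Theorem 1.** *Suppose that $\nu\le\mu/\sqrt M$, that $K\le M$, and that (2) holds with $c=18$. Then Algorithm 3 satisfies*

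$$\Pr\{\hat b\ne b\}\le n^{-1}+4n^{-2}.$$

*In particular, Claim A holds in full with Algorithm 3 in place of Algorithm 1.*

Writing $\mathsf{SNR}_{\min}=Ka_K^2/(M\sigma^2)$ and using $a_k\ge a_K$ and $d_k\le K$, we obtain the sample count.

**Corollary 2.** *The same error bound holds if $\nu\le\mu/\sqrt M$ and, for some $\theta\in(0,1)$,*

$$K<\min\Big\{M,\ \frac{M(1-\theta)^2\,\mathsf{SNR}_{\min}}{8\log n},\ \frac{\theta^2}{324\,\mu^2\log n}\Big\}.$$

Thus $\mathcal O(K\log N_\tau)$ samples suffice for every power profile when $\mu=\mathcal O(M^{-1/2})$ and $\mathsf{SNR}_{\min}$ is bounded below. The original detectors have no such guarantee.

**Theorem 3.** *Fix $\tau\ge0$ and put $D=3(\tau+1)$. For every large prime $p\equiv1\pmod{2(\tau+1)}$ there is a matrix $X$ with $M=2p-1$, $N=3p$, $\mu=p^{-1/2}$ and the strong coherence property, for which the following holds. Let all gains equal $1$, let $0<\sigma\le p^{-2}$, and let*

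$$\frac{32D}{\mu}\le K\le\frac1{c_4^2\mu^2\log n}. \tag{3}$$

*Then every hypothesis of Claims A and B is satisfied. Yet the error probabilities of Algorithms 1 and 2 tend to $1$ as $p\to\infty$, whatever the symbols and however ties are broken.*

There are infinitely many such primes by Dirichlet's theorem, and the range (3) is nonempty for large $p$. The following guarantee does hold for the original detectors.

**Theorem 4.** *Fix any active users and delays, and suppose that*

$$a_k(1-4\mu d_k)>2\lambda\qquad(1\le k\le K). \tag{4}$$

*Then Algorithm 1 errs with probability at most $n^{-1}$, and Algorithm 2 with probability at most $n^{-1}+Kn^{-3/2}$. In particular, Claim A is true for $K\le50\log n$ and Claim B is true for $K\le312\log n$.*

For weak noise, (4) asks only that $K<1/(4\mu)$. Theorem 3 with $\tau=0$ gives failure from $K\ge96/\mu$ on. The order $1/\mu$ is therefore best possible for these detectors, even with random users.

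## IV. Proofs of Main Theorems

### A. Preparations

A variable $\xi\sim\mathcal{CN}(0,s^2)$ satisfies $\Pr\{|\xi|>\lambda\}=e^{-\lambda^2/s^2}$. By the union bound, every fixed orthogonal projection $Q$, including $Q=I$, satisfies

$$\Pr\{\|X^HQw\|_\infty>\lambda\}\le n^{-1}. \tag{5}$$

We need one estimate for the random positions.

**Lemma 1.** *Let $g$ be a complex function on the $n$ column indices, with mean $\bar g$ and $|g|\le\gamma$. Let $\zeta_1,\dots,\zeta_d$ be fixed numbers of modulus at most $a$, where $d\le K$. Then for $t>0$,*

$$\Pr\Big\{\Big|\sum_{l=1}^d\zeta_l\big(g(\pi_l)-\bar g\big)\Big|>t\gamma a\sqrt d\Big\}\le4e^{-t^2/16}.$$

The proof is in Appendix B. By exchangeability, the lemma applies to any $d$ prescribed draws.

### B. Proof of Theorem 1

Let $E=X^HX-I$ and $z^{(k)}=\sum_{l\ge k}z_le_{\pi_l}$. Each row of $E$ has entries of modulus at most $\mu$ and a mean of modulus at most $\nu$. Apply Lemma 1 with $t=8\sqrt{\log n}$ to

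$$(Ez^{(k)})_i=\sum_{l\ge k}z_lE_{i,\pi_l}.$$

Except with probability $4n^{-4}$,

$$|(Ez^{(k)})_i|\le\nu d_ka_k+8\mu a_k\sqrt{d_k\log n}\le9\mu a_k\sqrt{d_k\log n},$$

where we used $\nu\sqrt{d_k}\le\nu\sqrt M\le\mu$. Take a union bound over the at most $n^2$ pairs $(i,k)$, and add the noise using (5). By (2) with $c=18$, outside an event of probability $n^{-1}+4n^{-2}$,

$$\|Ez^{(k)}+X^Hw\|_\infty<a_k/2\qquad\text{for all }k. \tag{6}$$

Assume (6), and suppose that a round begins with exactly $\pi_1,\dots,\pi_{k-1}$ cancelled, all with correct symbols. This holds initially with $k=1$. Then $f=z^{(k)}+Ez^{(k)}+X^Hw$, so $\|f-z^{(k)}\|_\infty<a_k/2$. Consider any column with $|r_i|\ge a_k$.

- If it is inactive or already cancelled, then $|f_i|<a_k/2\le|r_i|/2$, and it fails the test in step 2.
- Otherwise $|r_i|=a_k$ and $|f_i/r_i-b_i|<1/2$, so it passes the test. Since $b_i$ is at distance $1/\sqrt2$ from both axes, (1) returns $b_i$.

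The column $\pi_k$ is of the second kind, so no column with $|r_i|<a_k$ is selected. The round therefore cancels exactly the remaining active columns of amplitude $a_k$, with correct symbols. This restores the induction hypothesis with a larger $k$, and $\hat b=b$ after at most $K$ rounds. ∎

*Remark 1.* Suppose instead that the users, delays and gains are arbitrary and fixed, and that the symbols are independent and uniform. The terms of $(Ez^{(k)})_i$ are then independent and centered, and Appendix A gives the same tail bound directly. Theorem 1 thus holds in this model as well, with no condition on $\nu$.

*Remark 2.* If all amplitudes are equal, (6) with $k=1$ shows that the $K$ largest entries of $|X^Hy|$ mark the active columns. This is the noncoherent thresholding detector of [2]. It succeeds with high probability on the instances of Theorem 3.

### C. Proof of Theorem 4

In this proof we index coefficients by columns, so that $z_i=r_ib_i$. Let $S$ be the set of active columns. Suppose that the first $k-1$ steps were correct. Let $T\subseteq S$ consist of the $d=d_k$ remaining columns, all of which are still eligible.

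*Algorithm 1.* Assume $\|X^Hw\|_\infty\le\lambda$, which fails with probability at most $n^{-1}$. Put $a=\max_{i\in T}|z_i|\ge a_k$ and $\varepsilon=\mu da+\lambda$. Every $f_i$ is within $\varepsilon$ of $z_i\mathbf 1_{\{i\in T\}}$, and (4) gives

$$a>2\varepsilon+2\mu da.$$

The selected column has $|f_i|\ge a-\varepsilon>\varepsilon$, so it lies in $T$.

If its symbol were wrong, the angle between $f_i$ and $z_i$ would be at least $\pi/4$. This would force

$$\max\{|z_i|,|f_i|\}\le\sqrt2\,|f_i-z_i|\le\sqrt2\,\varepsilon.$$

Since $|z_i|\ge a_K>2\lambda$, we would have $\lambda<\varepsilon/\sqrt2$ and hence $\mu da>\varepsilon/4$. Then $a>5\varepsilon/2$ and $|f_i|>3\varepsilon/2$, a contradiction.

*Algorithm 2.* For $J\subseteq S$, let $Q_J$ project onto the orthogonal complement of the columns in $J$. Condition (4) gives $\mu K<1/4$, so $\|(X_J^HX_J)^{-1}\|_2\le4/3$ by Gershgorin's theorem. For $i,l\notin J$ it follows that

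$$|x_i^HQ_Jx_l-\delta_{il}|\le\mu+\tfrac43\mu^2K\le2\mu. \tag{7}$$

Write $y=X_S\tilde z+Q_Sw$, where $\tilde z=z_S+X_S^\dagger w$. Each entry of $X_S^\dagger w$ is Gaussian with variance at most $4\sigma^2/3$. Together with (5), this gives

$$\|\tilde z-z_S\|_\infty\le\lambda,\qquad\|X^HQ_Sw\|_\infty\le\lambda,$$

except with probability $Kn^{-3/2}+n^{-1}$.

The current residual is $Q_{S\setminus T}X_T\tilde z_T+Q_Sw$. Put $a=\max_{i\in T}|\tilde z_i|\ge a_k-\lambda$. By (7), some column in $T$ has correlation at least $a(1-2\mu d)$, while each inactive column has correlation at most $2\mu da+\lambda$. The first quantity is larger, because

$$a(1-4\mu d)\ge a_k(1-4\mu d)-\lambda>\lambda.$$

So the next selection is correct.

Finally, (2) implies (4) whenever $K\le(c^2/16)\log n$. The values of $c^2/16$ in Claims A and B are $50$ and $312.5$, and our error bounds are smaller than the claimed ones. ∎

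## V. Deterministic Signature Waveforms That Defeat Matching Pursuit

We build nearly orthogonal columns on which the greedy rule removes the users of one sign before those of the other. The users that remain then add constructively on an inactive column $x_0$.

### A. Construction

Put $m=p-1$, $\eta=3/(4m)$ and $\kappa=(1-\eta)^{-1/2}$. Choose $s\in\{\pm1\}^m$ with $\sum_is_i=0$. In $\mathbb C^m$ define

$$x_0=\frac s{\sqrt m},\qquad x_i=\kappa\Big(e_i-\frac{s_i\,s}{2m}\Big)\quad(1\le i\le m).$$

These are unit vectors, and for $1\le i,l\le m$,

$$x_0^Hx_i=\frac{\kappa s_i}{2\sqrt m},\qquad x_i^Hx_l=\kappa^2(\delta_{il}-\eta s_is_l). \tag{8}$$

To obtain more users than samples, we add chirps (see [13]) in an orthogonal copy of $\mathbb C^p$. With $B=D-1\ge2$, take

$$\phi_{\alpha,\beta}(t)=p^{-1/2}e^{2\pi j\alpha/B}e^{2\pi j(\alpha t^2+\beta t)/p},\qquad 0\le\alpha<B,\quad\beta,t\in\mathbb Z_p.$$

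Each $\alpha$ gives an orthonormal basis. Vectors from different bases have inner products of modulus $p^{-1/2}$, since a quadratic Gauss sum has modulus $\sqrt p$. The chirps sum to zero, because $\sum_\beta\phi_{\alpha,\beta}=\sqrt p\,e^{2\pi j\alpha/B}e_0$.

Let $X$ consist of these $n=Dp$ columns in $\mathbb C^m\oplus\mathbb C^p$. Divide $x_1,\dots,x_m$ among $m/(\tau+1)$ users, and divide the other columns among the remaining users. The matrix is realizable in the cyclic model of [1]: interleave each user's $\tau+1$ columns into one signature, and sample every $(\tau+1)$st chip.

### B. Proof of Theorem 3

Throughout, $p$ is large.

*The hypotheses hold.* By (8) and the chirp correlations, $\mu=p^{-1/2}$. The off-diagonal row sums of $X^HX$ are $0$ for $x_0$, $\kappa^2\eta+\kappa s_i/(2\sqrt m)$ for $x_i$, and $-1$ for a chirp. Hence $\nu\le1/(n-1)\le\mu/\sqrt M$, and both coherence properties hold.

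Also $\|X\|_2^2\le\max\{\kappa^2+1,B\}\le D$, so (3) implies the bounds on $K$ in both claims. Finally, $50\sqrt2\,\mu\sqrt{K\log n}\le50/104$ and $\lambda\to0$, which gives (2) for both constants.

*A likely event.* Let $L$ be the number of active columns among $x_1,\dots,x_m$. With probability tending to one, all of the following hold:

- The user owning $x_0$ is inactive, since $K/N\to0$.
- $L\ge K/(2D)$, by Lemma 1 with $g$ the indicator of these columns and $t=K^{1/4}$.
- $\|w\|_2<1/(2p)$, by Markov's inequality.

Assume these three statements, and suppose that a run of either algorithm is successful. Then $x_0$ stays eligible and is never selected. In Algorithm 1, every symbol decision is also correct.

Selecting a chirp does not change the component of the residual in $\mathbb C^m$, so we consider only the other selections. Given the earlier decisions, noise changes each correlation by less than $1/(2p)$. It therefore cannot reverse a noiseless comparison whose margin is at least $1/p$.

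*The correlations.* Suppose that the selections among $x_1,\dots,x_m$ so far form a set $J$ of active columns. Let $T$ be the set of active columns remaining among them. Put

$$u_i=s_ib_i,\qquad U=\sum_{i\in T}u_i.$$

For Algorithm 1, the noiseless residual in $\mathbb C^m$ is $\sum_{i\in T}b_ix_i$, and we set $\rho=1$. For Algorithm 2 it is

$$\sum_{i\in T}b_ix_i+\eta\rho U\sum_{i\in J}s_ix_i,\qquad\rho=\frac1{1-\eta|J|}\in[1,4],$$

since by (8) this vector is orthogonal to every column in $J$. In both cases, with $V=\eta\rho U$, (8) gives the noiseless correlations

$$|f_0|=\frac{\kappa\rho|U|}{2\sqrt m},\qquad |f_i|=\begin{cases}\kappa^2|u_i-V|,&i\in T,\\ \kappa^2|V|,&i\in\{1,\dots,m\}\text{ inactive}.\end{cases} \tag{9}$$

Here $|V|\le3K/m\le1/4$. Every column in $T$ thus beats every inactive $x_i$ with $1\le i\le m$ by at least $1/2$. By induction, a successful run must remove the columns of $T$ one at a time until none remains.

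*The order of removal.* The $u_i$ are QPSK points, so at least $L/2$ of them lie in one antipodal pair $\{q,-q\}$. Let $t_+$ and $t_-$ count the indices in $T$ with $u_i=q$ and $u_i=-q$. The other two QPSK points are perpendicular to $q$, so $\Re(q^*U)=t_+-t_-$. Whenever $t_+>t_->0$,

$$|{-q}-V|-|q-V|=\frac{4\eta\rho\,(t_+-t_-)}{|q+V|+|q-V|}\ge\frac{8\eta}5>\frac1p,$$

and so no column with $u_i=q$ can be selected.

Name the pair so that initially $t_+\ge t_-$. In case of a tie, name it so that the first column removed from the pair has $u_i=-q$. The last inequality shows that all columns with $u_i=-q$ are removed before any column with $u_i=q$. At the first moment when $t_-=0$, the set $T$ is nonempty and

$$|U|\ge t_+\ge\frac L4\ge\frac K{8D}\ge4\sqrt p.$$

By (9), $|f_0|\ge2$, whereas every column in $T$ has correlation at most $5\kappa^2/4<3/2$. No further column of $T$ can be selected ahead of $x_0$. This contradicts the success of the run. ∎

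## VI. Conclusions

Small worst-case and average coherence control the interference of a randomly placed set of users, but not that of the subsets left by greedy selection. Under these hypotheses alone, the two matching pursuit detectors of [1] are guaranteed to handle only on the order of $1/\mu$ users. A coherent receiver can use its known gains to fix the order of cancellation, and the $\mathcal O(K\log N_\tau)$ guarantee then follows from the single estimate (6). We leave open whether some noncoherent detector attains the bound of Claim B for every power profile under exactly its hypotheses.

## Appendix

### A. The Azuma–Hoeffding inequality

Let $Y_0,\dots,Y_d$ be a real martingale. Suppose that, conditionally on the past, each increment lies in an interval of length $h>0$. Then for $u>0$ (see [14]),

$$\Pr\{|Y_d-Y_0|>u\}\le2\exp\big(-2u^2/(dh^2)\big).$$

### B. Proof of Lemma 1

We may assume $\gamma a>0$. Let $F=\sum_l\zeta_lg(\pi_l)$. Each $\pi_l$ is uniform on the columns, so $\mathbb EF=\bar g\sum_l\zeta_l$.

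Reveal the draws in order. Given the first $l-1$, compare two possible values of $\pi_l$, belonging to users $u$ and $u'$. Exchanging $u$ and $u'$ in the later draws, while keeping their delays, maps one conditional distribution onto the other. Under this coupling only the $l$th term of $F$ and at most one later term change, each by at most $2\gamma a$.

The increments of the Doob martingales of $\Re F$ and $\Im F$ therefore lie in intervals of length $4\gamma a$. By Appendix A, each of $\Re F$ and $\Im F$ deviates from its mean by more than $t\gamma a\sqrt{d/2}$ with probability at most $2e^{-t^2/16}$. Adding the two probabilities proves the lemma. ∎
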